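\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bbeta}{{\boldsymbol{\beta}}}
\newcommand{\bgamma}{{\boldsymbol{\gamma}}}
\newcommand{\bmu}{{\boldsymbol{\mu}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\bSigma}{{\boldsymbol{\Sigma}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{\bf A Short Consistency Proof for Maximal Mean Variance Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
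\maketitle

\begin{abstract}
We give a short, self-contained proof of the consistency theorem for the maximal mean variance (MMV) estimator of Chen, Wu, Yao and Zhang. The sampling error of the smoothed mean variance index is bounded, in all directions at once, by one discrepancy over half-spaces, and this discrepancy is bounded by counting. A single argument covers fixed and diverging dimension $p$, a fixed and a diverging number of classes $R$, and any fixed number of directions. It uses no net, no moment assumption and no lower bound on the class probabilities. The growth condition is $R+p\log n=o(n)$, whereas the original conditions force $R=O(\sqrt n)$ and $p=O(\log n)$. When the distribution changes with $n$, continuity and identification must hold uniformly in $n$. We make this explicit and show by examples that the theorem is false otherwise.
\end{abstract}

\begin{quote}
\noindent{\sl Keywords}: Classification; Consistency; Half-spaces; Mean variance index; Sufficient dimension reduction.

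\noindent{\sl MSC2010 subject classifications}: Primary 62H30; secondary 62G20
\end{quote}

\section{Introduction}

Sufficient dimension reduction replaces a large vector of predictors by a few linear combinations. A categorical response needs special care, since sliced inverse regression \citep{Li1991} finds at most one direction when there are two classes. Alternatives include the maximum separation subspace of \citet{Zhang2020} and the MMV method of \citet{Chen2018}, hereafter CWYZ. The latter maximizes a smoothed version of the mean variance index of \citet{Cui2015} over successive orthogonal directions.

The main result of CWYZ, their Theorem 4, is that these directions are consistent, for fixed or diverging $p$ and $R$. (Numbering and comparisons refer to the arXiv version; we have not examined the proofs of the later journal version.) Their argument starts with a rate in one direction, obtained from three external convergence results and a maximum over the classes. It passes to all directions through a net and a Lipschitz bound for the sample index, whose constant is of the order of the inverse bandwidth. Diverging $p$ is treated separately by summing errors over the net, and the second direction is left to the reader. The maximum over classes is why the classes must be balanced, and the size of the net is why $p$ must grow so slowly.

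Our tools are classical. Symmetrization followed by counting is due to \citet{VC1971}, and the count for half-spaces goes back to Schl\"afli and \citet{Cover1965}. We follow the version for expectations in \citet{DL2001}, where one also finds the device of writing an $L_1$ distance as a supremum over sets. For uniform approximation of projected distributions in projection pursuit, see \citet{DF1984} and \citet{Bickel2018}; the sharp bound for one class is stated in \citet[Theorem 1.3]{BM2023}. Our last step is the usual argument for M-estimators \citep[Theorem 5.7]{vdV1998}, applied to one direction after another as in, for example, \citet{RNV2021}. Everything we need from these sources is proved below.

In this article we observe that the index is a Lipschitz function of the \emph{joint} probabilities $\PP(\bbeta^\T\bX\le z,\,Y=y_r)$ when their errors are summed over $r$. The constant does not depend on the number or the sizes of the classes. Smoothing only averages these probabilities over parallel half-spaces. Hence a single discrepancy controls the whole sampling error. The rates for kernel estimators, the control of class sizes, the net, the Lipschitz bound for the sample index and the division into cases all become unnecessary.

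Section \ref{s2} recalls the method. Section \ref{s3} states the theorem and compares its conditions with the original ones, and Section \ref{s4} concludes. Proofs are in the Appendix. The whole consistency proof is Section \ref{a1}; Sections \ref{a2} and \ref{a3} concern only the role of the conditions.

\section{Method}\label{s2}

\subsection{Mean variance index}

The response $Y$ takes the values $y_1,\dots,y_R$ with probabilities $p_1,\dots,p_R>0$. The predictor $\bX\in\RR^p$ is continuous, by which we mean only that $Z=\bbeta^\T\bX$ has no atoms for any unit vector $\bbeta$. Write $F=F_\bbeta$ for the distribution function of $Z$, and $F_r$ for that of $Z$ given $Y=y_r$. The index is
\[
MV(\bbeta)=\int\sum_{r=1}^R p_r\{F_r(z)-F(z)\}^2\,dF(z).
\]
As there are no atoms, $MV(-\bbeta)=MV(\bbeta)$.

Given i.i.d.\ observations $(\bX_i,Y_i)$, $1\le i\le n$, put $Z_i=\bbeta^\T\bX_i$, let $n_r$ be the size of class $r$, and put $\hat p_r=n_r/n$. For a kernel $K$ and a bandwidth $h>0$, the smoothed distribution functions are
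\begin{equation}\label{smooth}
\hat F_r(z)=\frac1{n_r}\sum_{i:Y_i=y_r}\int_{-\infty}^z\frac1hK\Big(\frac{Z_i-u}{h}\Big)du
=\frac1{n_r}\sum_{i:Y_i=y_r}\int \I(Z_i\le z+hv)K(v)\,dv
\end{equation}
and $\hat F=\sum_r\hat p_r\hat F_r$, with $\hat F_r=0$ for an empty class. The sample index is
\[
MV_n(\bbeta)=\frac1n\sum_{i=1}^n\sum_{r=1}^R\hat p_r\{\hat F_r(Z_i)-\hat F(Z_i)\}^2 .
\]

\subsection{Maximal mean variance directions}

Fix the number $d<p$ of directions. For $k\le d$, let $\bbeta_{0k}$ maximize $MV$ over the set $S_k$ of unit vectors orthogonal to $\bbeta_{01},\dots,\bbeta_{0(k-1)}$. Likewise, let $\hat S_k$ be the set of unit vectors orthogonal to the earlier estimates $\hat\bbeta_1,\dots,\hat\bbeta_{k-1}$.

The identification condition of CWYZ is local, and their proof concerns a local maximizer near $\bbeta_{0k}$. Accordingly, fix radii $\kappa_{0k}\in(0,\sqrt2]$, put
\[
B_k=\{\bbeta:\|\bbeta\|=1,\ \|\bbeta-\bbeta_{0k}\|\le\kappa_{0k}\},
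\]
and let $\hat\bbeta_k$ be \emph{any} measurable maximizer of the continuous function $MV_n$ over $\hat S_k\cap B_k$. If this set is empty, take any point of $\hat S_k$. For $\kappa_{0k}=\sqrt2$ the cap $B_k$ is a hemisphere and serves only to choose a sign.

\section{Consistency}\label{s3}

The numbers $p$ and $R$, and the law of $(\bX,Y)$, may depend on $n$, while $d$, $K$ and the radii do not. We use the following conditions, for each $k\le d$.

\medskip
(C1) $R+p\log n=o(n)$.

\smallskip
(C2) For every $\kappa\in(0,\kappa_{0k}]$,
\[
\liminf_{n\to\infty}\Big\{MV(\bbeta_{0k})-\sup_{\bbeta\in S_k,\ \|\bbeta-\bbeta_{0k}\|=\kappa}MV(\bbeta)\Big\}>0 .
\]

(C3) $\int K=1$, $L:=\int|K|<\infty$ and $h\to0$.

\smallskip
(C4) Continuity is uniform in $n$: for some nondecreasing $\omega:[0,\infty)\to[0,1]$ with $\omega(0+)=0$, not depending on $n$, and all $\bbeta,\bgamma\in B_k$ and $z,z'\in\RR$,
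\[
\text{a. }\ |F_\bbeta(z)-F_\bbeta(z')|\le\omega(|z-z'|),\qquad
\text{b. }\ |MV(\bbeta)-MV(\bgamma)|\le\omega(\|\bbeta-\bgamma\|).
\]

CWYZ take $d=2$. They assume $p_r\asymp1/R$, $R=O(n^\delta)$ with $0<\delta\le1/2$, and $p^{p/2}=o(n^{\alpha(1-\delta)})$ with $\alpha<1/2$. Then $p^p=o(n)$, so $p=O(\log n)$ and (C1) holds. Condition (C2) is the strict inequality in their Condition (2), required to persist in the limit if the law changes with $n$. Condition (C3) is weaker than their Condition (3), which asks for a bounded kernel, two moment conditions on it, and $nh^4\to0$. Condition (C4) is discussed after the theorem.

\begin{theorem}[Consistency]\label{t1}
Under {\rm(C1)--(C4)}, $\|\hat\bbeta_k-\bbeta_{0k}\|\to0$ in probability for $k=1,\dots,d$. In particular, $\hat\bbeta_k$ is a local maximizer of $MV_n$ on $\hat S_k$ with probability tending to one. If all the radii equal $\sqrt2$, then successive global maximizers of $MV_n$ over the sets $\hat S_k$ are also consistent, up to sign.
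\end{theorem}

\begin{proposition}\label{p1}
Condition {\rm(C4)} holds whenever the law of $\bX$ does not depend on $n$, however $Y$ and $R$ vary. It also holds, for arbitrary $p$, if the densities and variances of the variables $\bbeta^\T\bX$, $\|\bbeta\|=1$, are bounded by a constant.
\end{proposition}

For a fixed distribution, Conditions (1)--(3) of CWYZ therefore imply (C1)--(C4) as they stand. If $p$ or $R$ diverges, the distribution must change with $n$, and their statement does not say what is uniform in $n$. Their proof uses all three of our uniformity requirements. It needs a gap that does not vanish, a smoothing error that vanishes along the sequence of laws (their Lemma 1), and equicontinuity of $MV$ (for which it invokes their Conditions (4) and (5)). None of the three can be dropped.

\begin{proposition}\label{p2}
Theorem \ref{t1} becomes false if {\rm(C4a)} is deleted, if {\rm(C2)} is replaced by a strict inequality for each $n$, or if {\rm(C4b)} is deleted. This is so even when $R=2$ and $p\to\infty$ arbitrarily slowly.
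\end{proposition}

The first two counterexamples satisfy Conditions (1)--(3) of CWYZ if these are read separately for each $n$. Their theorem thus has to be read uniformly in $n$, and Theorem \ref{t1} proves it in that sense for a larger range of $p$, $R$, $K$ and $h$.

\section{Conclusion}\label{s4}

Consistency of MMV follows from a count of half-spaces, an algebraic identity and a comparison of maxima. Lemma \ref{l2} below holds for every sample and every bandwidth, so the proof also covers a data-driven bandwidth that tends to zero in probability. We have not treated the asymptotic normality result of CWYZ, which rests on further smoothness conditions, and we use none of their results on the central subspace.

\section{Appendix}

\subsection{Proof of Theorem \ref{t1}}\label{a1}

Let $A_r(\bbeta,z)=\PP(\bbeta^\T\bX\le z,\,Y=y_r)$, let $A_{nr}(\bbeta,z)$ be the corresponding sample proportion, and put
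\[
\Delta=\sup_{\bbeta\in\RR^p,\ z\in\RR}\ \sum_{r=1}^R|A_{nr}(\bbeta,z)-A_r(\bbeta,z)| .
\]
Rational $(\bbeta,z)$ give the same supremum, so $\Delta$ is measurable. Taking $\bbeta=\mathbf 0$ and $z=0$ shows that $\sum_r|\hat p_r-p_r|\le\Delta$.

\begin{lemma}\label{l1}
$\E\Delta\le\sqrt{8\log M/n}$, where $M=2^R(n+1)^{p+1}$.
\end{lemma}

\begin{proof}
We have $n\Delta=\sup_f\sum_i(f_i-\E f_i)$, where $f_i=s(Y_i)\I(\bbeta^\T\bX_i\le z)$ and the supremum is over $(\bbeta,z)$ and the $2^R$ choices of signs $s(y_r)=\pm1$.

For a given sample, the vector $(f_1,\dots,f_n)$ takes at most $M$ values. Indeed, the indicators are constant on each open cell cut out of $\RR^{p+1}$ by the $n$ hyperplanes $\{(\bbeta,z):\bbeta^\T\bX_i=z\}$, and a slight increase of $z$ moves any point into a cell without changing them. The maximal number $c(n,m)$ of cells for $n$ hyperplanes in $\RR^m$ satisfies $c(n,m)\le c(n-1,m)+c(n-1,m-1)$, as one sees by adding the last hyperplane. Since $c(0,m)=c(n,0)=1$, induction gives $c(n,m)\le(n+1)^m$.

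Let $f_i'$ be computed from an independent copy of the sample, and let $\epsilon_i$ be independent fair signs. By Jensen's inequality and symmetry,
\[
n\E\Delta\le\E\sup_f\sum_i(f_i-f_i')=\E\sup_f\sum_i\epsilon_i(f_i-f_i')\le2\,\E\sup_f\sum_i\epsilon_if_i .
\]
Given the sample, $\exp(t\sum_i\epsilon_if_i)$ has mean at most $(\cosh t)^n\le e^{nt^2/2}$ for $t>0$. Bounding the maximum of these exponentials by their sum and using Jensen's inequality again, we get $\E\sup_f\sum_i\epsilon_if_i\le t^{-1}\log M+nt/2$. Take $t=\sqrt{2\log M/n}$.
\end{proof}

\begin{lemma}\label{l2}
Put $\tau=\int\omega(h|v|)|K(v)|\,dv$. For every unit vector $\bbeta$ satisfying {\rm(C4a)},
\[
|MV_n(\bbeta)-MV(\bbeta)|\le7L^2\Delta+4L\tau .
\]
\end{lemma}

\begin{proof}
Drop $\bbeta$ from the notation, and let $H$ be the empirical distribution function of the $Z_i$, so that $|H-F|\le\Delta$. With $G=\sum_rp_rF_r^2$ and $\hat G=\sum_r\hat p_r\hat F_r^2$, expanding the squares gives
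\[
MV=\int(G-F^2)\,dF,\qquad MV_n=\int(\hat G-\hat F^2)\,dH .
\]
By (\ref{smooth}), $\hat p_r\hat F_r(z)=\int A_{nr}(z+hv)K(v)\,dv$, while $p_rF_r=A_r$. The increments $A_r(z+hv)-A_r(z)$ all have the same sign and add up to $F(z+hv)-F(z)$. Hence
\[
|\hat F-F|\le\sum_r|\hat p_r\hat F_r-p_rF_r|\le L\Delta+\tau .
\]
Now sum over $r$ the identity
\[
\hat p_r\hat F_r^2-p_rF_r^2=(\hat p_r\hat F_r-p_rF_r)(\hat F_r+F_r)-(\hat p_r-p_r)\hat F_rF_r .
\]
Since $|\hat F_r|\le L$, $|\hat F|\le L$ and $L\ge1$, we obtain
\[
|\hat G-G|\le2L(L\Delta+\tau)+L\Delta,\qquad|\hat F^2-F^2|\le2L(L\Delta+\tau).
\]
Finally, $G$ and $F^2$ are continuous distribution functions, so integration by parts gives
\[
\Big|\int(G-F^2)\,d(H-F)\Big|=\Big|\int(H-F)\,d(G-F^2)\Big|\le2\Delta .
\]
Add the last three bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
By (C1) and Lemma \ref{l1}, $\Delta=o_p(1)$. By (C3) and dominated convergence, $\tau\to0$. So the bound $\eta=7L^2\Delta+4L\tau$ of Lemma \ref{l2} is $o_p(1)$.

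We use induction on $k$. Suppose that $\varepsilon=\sum_{j<k}\|\hat\bbeta_j-\bbeta_{0j}\|=o_p(1)$, which is trivial for $k=1$, and work on the event $2\varepsilon\le\kappa_{0k}$. Project $\bbeta_{0k}$ onto the span of $\hat S_k$, project $\hat\bbeta_k$ onto the span of $S_k$, and normalize. Call the results $\bgamma\in\hat S_k$ and $\tilde\bbeta\in S_k$. For $j<k$, both $|\bbeta_{0k}^\T\hat\bbeta_j|$ and $|\hat\bbeta_k^\T\bbeta_{0j}|$ are at most $\|\hat\bbeta_j-\bbeta_{0j}\|$. Each projection and each normalization therefore moves its vector by at most $\varepsilon<1$, and
\[
\|\bgamma-\bbeta_{0k}\|\le2\varepsilon,\qquad\|\tilde\bbeta-\hat\bbeta_k\|\le2\varepsilon .
\]
Thus $\bgamma\in\hat S_k\cap B_k$, so $\hat\bbeta_k\in B_k$ and $MV_n(\hat\bbeta_k)\ge MV_n(\bgamma)$. Also $\tilde\bbeta\in B_k$, because $\tilde\bbeta^\T\bbeta_{0k}\ge\hat\bbeta_k^\T\bbeta_{0k}\ge0$. By (C4b) and Lemma \ref{l2},
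\begin{equation}\label{near}
MV(\bbeta_{0k})-MV(\tilde\bbeta)\le MV(\bgamma)-MV(\hat\bbeta_k)+2\omega(2\varepsilon)\le2\eta+2\omega(2\varepsilon)=o_p(1).
\end{equation}

For each $\kappa>0$, the difference $MV(\bbeta_{0k})-MV(\bbeta)$ exceeds a positive constant for all large $n$ and all $\bbeta\in S_k\cap B_k$ with $\|\bbeta-\bbeta_{0k}\|\ge\kappa$. Otherwise it would tend to zero along a subsequence of such points whose distances from $\bbeta_{0k}$ tend to some $\kappa'\in[\kappa,\kappa_{0k}]$. Sliding each point along its great circle through $\bbeta_{0k}$ to distance exactly $\kappa'$ changes $MV$ by $o(1)$, by (C4b), and this contradicts (C2). Hence (\ref{near}) gives $\|\tilde\bbeta-\bbeta_{0k}\|=o_p(1)$, and so $\|\hat\bbeta_k-\bbeta_{0k}\|=o_p(1)$. This completes the induction. With probability tending to one, $\hat\bbeta_k$ is not on the rim of $B_k$ and is then a local maximizer on $\hat S_k$.

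If the caps are hemispheres, (C4a) and Lemma \ref{l2} extend to the whole sphere, since $F_{-\bbeta}(z)=1-F_\bbeta(-z)$. A global maximizer then satisfies $MV(\bgamma)-MV(\hat\bbeta_k)\le2\eta$. Changing its sign to put it in $B_k$ affects neither this inequality nor the later sets $\hat S_j$, so the same proof applies.
\end{proof}

\subsection{Proof of Proposition \ref{p1}}\label{a2}

\begin{proof}
Let $\bX'$ be a copy of $\bX$ independent of $(\bX,Y)$, and put $\bD=\bX-\bX'$. Since $\int F^2dF=1/3$, we have $MV(\bbeta)=\E\{\PP(\bbeta^\T\bD\le0\mid Y,\bX')^2\}-1/3$. Therefore
\begin{equation}\label{cont}
|MV(\bbeta)-MV(\bgamma)|\le2\,\E|\I(\bbeta^\T\bD\le0)-\I(\bgamma^\T\bD\le0)|
\le2\,\PP\{|\bbeta^\T\bD|\le|(\bbeta-\bgamma)^\T\bD|\}.
\end{equation}

Suppose the law of $\bX$ is fixed, and put $\rho(t)=\sup_{\|\bbeta\|=1}\PP\{|\bbeta^\T\bD|\le t(1+\|\bD\|)\}$. If $t_m\to0$ and unit vectors $\bbeta_m$ tend to $\bbeta$, then
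\[
\PP\{|\bbeta_m^\T\bD|\le t_m(1+\|\bD\|)\}\le\PP\{|\bbeta^\T\bD|\le(t_m+\|\bbeta_m-\bbeta\|)(1+\|\bD\|)\}\to\PP(\bbeta^\T\bD=0)=0 .
\]
By compactness of the sphere, $\rho(0+)=0$. Now $\{F_\bbeta(z+t)-F_\bbeta(z)\}^2\le\PP(|\bbeta^\T\bD|\le t)\le\rho(t)$, and (\ref{cont}) is at most $2\rho(\|\bbeta-\bgamma\|)$. So $\omega=\min(1,2\sqrt\rho)$ works.

If densities and variances are bounded by $C$, then (C4a) is immediate. With $t=\|\bbeta-\bgamma\|$, the last probability in (\ref{cont}) is at most
\[
\PP(|\bbeta^\T\bD|\le\sqrt t)+\PP\{|(\bbeta-\bgamma)^\T\bD|>\sqrt t\}\le2C(\sqrt t+t),
\]
by Chebyshev's inequality. This gives (C4b).
\end{proof}

\subsection{Proof of Proposition \ref{p2}}\label{a3}

\begin{proof}
Let $Y$ be a fair sign, and let $\bxi\sim N(\mathbf 0,\mathbf I_p)$ and $U\sim N(0,1)$, all independent. Take $K=\frac12\I_{[-1,1]}$, $h=n^{-1/3}$, $d=2$, radii $\sqrt2$ and any $4\le p\le\log n$, for large $n$. The estimates are then, up to sign, functions of the sample alone. Write $\bbeta=(b_1,\dots,b_p)^\T$, let $\be_j$ be the coordinate vectors, and put $\bSigma=\mathrm{diag}(2,1,\dots,1)$. With $g_q(u)=\{\Phi(u+q)-\Phi(u-q)\}/2$, the index of the variable $qY+U$ is
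\[
\psi(q)=\E\,g_q(qY+U)^2=\tfrac14\E\{\Phi(U+2q)-\Phi(U)\}^2 .
\]
The function $\psi$ is smooth and even, $\psi'>0$ on $(0,\infty)$, and $|g_q|\le|q|$.

\medskip
\textsc{Model I} (without (C4a)). Let $\bX=(h/n)\{Y(\be_1+\be_2)+\bSigma^{1/2}\bxi\}$. Then $MV(\bbeta)=\psi\{(b_1+b_2)/(1+b_1^2)^{1/2}\}$. The directions $\bbeta_{01}\propto\be_1+2\be_2$ and $\bbeta_{02}\propto2\be_1-\be_2$ are unique up to sign. As $MV$ is a fixed continuous function of $(b_1,b_2)$, (C2) and (C4b) hold.

With probability tending to one, all $\|\bX_i-\bX_j\|\le h$. In that case $\hat F_r(Z_i)=1/2+(Z_i-\bbeta^\T\bar\bX_r)/(2h)$, where $\bar\bX_r$ is the mean of class $r$, and so
\[
MV_n(\bbeta)=\hat p_1\hat p_{-1}\{\bbeta^\T(\bar\bX_1-\bar\bX_{-1})\}^2/(4h^2).
\]
The only local maximizers on the sphere are parallel to $\bar\bX_1-\bar\bX_{-1}$. They approach $\pm(\be_1+\be_2)/\sqrt2$, not $\pm\bbeta_{01}$.

\medskip
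\textsc{Model II} (a vanishing gap). Consider the two laws $\bX=Y(\be_1\pm\be_2)/n+\bSigma^{1/2}\bxi$. Both satisfy (C4), by Proposition \ref{p1}. As in Model I, the directions are unique up to sign for each $n$, and $\bbeta_{01}\propto\be_1\pm2\be_2$. The Kullback--Leibler divergence between the two laws of the sample is $2/n$, so their total variation distance tends to zero. No statistic is consistent under both, even up to sign.

\medskip
\textsc{Model III} (without (C4b)). Fix $a>0$ with $a^2<\psi(1)/8$. Put $\bw=\be_2\pm\be_3$, $\bv=(\be_2\mp\be_3)/\sqrt2$ and $\bmu=\be_1+\bw/n$. According to an independent fair coin, let
\[
\bX=Y\bmu+\bxi\qquad\text{or}\qquad\bX=aY\be_2+\bxi+n^4U\be_1 .
\]
Projected densities are bounded by one, so (C4a) holds. With $m=\bbeta^\T\bmu$, $\sigma=(1+n^8b_1^2)^{1/2}$ and $q=ab_2/\sigma$, the variable $Z$ is an equal mixture of $mY+U$ and $\sigma(qY+U)$, and
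\[
MV(\bbeta)=\tfrac14\E\{g_m(Z)+g_q(Z/\sigma)\}^2 .
\]
This is at most $a^2+o(1)$ for $|b_1|<a$, and equals $\psi(m)/8+O(n^{-4})$ uniformly for $|b_1|\ge a$. Hence (C2) holds for $k=1$. Since $\psi'(1)>0$, we also get $\bbeta_{01}=\bmu/\|\bmu\|+O(n^{-2})$ up to sign.

On $S_2$ it follows that $m=b_1+\bbeta^\T\bw/n=O(n^{-2})$, and so
\[
MV(\bbeta)=\Psi(b_2,\sigma)+O(n^{-2}),\qquad\Psi(b_2,\sigma)=\tfrac18\{\psi(q)+\E\,g_q(U/\sigma)^2\}.
\]
Here $\Psi$ is continuous, strictly increasing in $|b_2|$ and at most $\sigma^{-2}$. Let $\sigma_*$ maximize $\Psi(2^{-1/2},\cdot)$ on $[1,\infty)$, and choose $b_1=O(n^{-4})$ so that $\sigma=\sigma_*$. The unit vector
\[
b_1\be_1+(1-b_1^2)^{1/2}(\bv\cos\theta+2^{-1/2}\bw\sin\theta)
\]
has inner product $\sqrt2\,n^{-1}\sin\theta+O(n^{-2})$ with $\bbeta_{01}$, so it lies in $S_2$ for some $\theta=O(1/n)$. Thus $\max_{S_2}MV\ge\Psi(2^{-1/2},\sigma_*)-o(1)$.

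Any sequence in $S_2$ that comes within $o(1)$ of the maximum must then have bounded $\sigma$, whence $\bbeta^\T\bw\to0$, and must have $\liminf|b_2|\ge2^{-1/2}$. It therefore approaches $\bv$ up to sign. This proves (C2) for $k=2$ and shows that $\bbeta_{02}$ approaches $\bv$ up to sign. The two choices of $\bv$ are orthogonal, while the two laws of the sample have divergence at most $1/n$. No statistic is consistent for $\bbeta_{02}$ under both.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bartl and Mendelson(2023)]{BM2023}
Bartl, D. and Mendelson, S. (2023). A uniform Dvoretzky--Kiefer--Wolfowitz inequality. arXiv:2312.06442.

\bibitem[Bickel, Kur and Nadler(2018)]{Bickel2018}
Bickel, P. J., Kur, G. and Nadler, B. (2018). Projection pursuit in high dimensions. {\sl Proceedings of the National Academy of Sciences} {\bf 115}, 9151--9156.

\bibitem[Chen, Wu, Yao and Zhang(2018)]{Chen2018}
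Chen, X., Wu, J., Yao, Z. and Zhang, J. (2018). Sufficient dimension reduction for classification. arXiv:1812.03775. Journal version: {\sl Statistica Sinica}, doi:10.5705/ss.202023.0143.

\bibitem[Cover(1965)]{Cover1965}
Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. {\sl IEEE Transactions on Electronic Computers} {\bf EC-14}, 326--334.

\bibitem[Cui, Li and Zhong(2015)]{Cui2015}
Cui, H., Li, R. and Zhong, W. (2015). Model-free feature screening for ultrahigh dimensional discriminant analysis. {\sl Journal of the American Statistical Association} {\bf 110}, 630--641.

\bibitem[Devroye and Lugosi(2001)]{DL2001}
Devroye, L. and Lugosi, G. (2001). {\sl Combinatorial Methods in Density Estimation}. Springer, New York.

\bibitem[Diaconis and Freedman(1984)]{DF1984}
Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. {\sl The Annals of Statistics} {\bf 12}, 793--815.

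\bibitem[Li(1991)]{Li1991}
Li, K.-C. (1991). Sliced inverse regression for dimension reduction. {\sl Journal of the American Statistical Association} {\bf 86}, 316--327.

\bibitem[Radojicic, Nordhausen and Virta(2021)]{RNV2021}
Radojicic, U., Nordhausen, K. and Virta, J. (2021). Kurtosis-based projection pursuit for matrix-valued data. arXiv:2109.04167.

\bibitem[van der Vaart(1998)]{vdV1998}
van der Vaart, A. W. (1998). {\sl Asymptotic Statistics}. Cambridge University Press.

\bibitem[Vapnik and Chervonenkis(1971)]{VC1971}
Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. {\sl Theory of Probability and Its Applications} {\bf 16}, 264--280.

\bibitem[Zhang, Mai and Zou(2020)]{Zhang2020}
Zhang, X., Mai, Q. and Zou, H. (2020). The maximum separation subspace in sufficient dimension reduction with categorical response. {\sl Journal of Machine Learning Research} {\bf 21}(29), 1--36.

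\end{thebibliography}

\end{document}
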